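# Level Bundle Methods with Few Accurate Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex minimization over a compact convex set by means of an oracle with on-demand accuracy. Such an oracle must respect an error bound only at *substantial* calls, those whose function estimate reaches a descent target. Suppose the returned subgradients are bounded by $M$, the feasible set has radius $R$ and the tolerance is $\delta$, and let $\rho=MR/\delta$. The complexity estimate of de Oliveira and Sagastizábal is then at least $4\rho^2$ calls, and their targets give a bound of order $\ln\rho$ on the substantial ones. For each fixed $\eta>0$, we give a level method that makes at most $(1+\eta)\rho^2+O(1)$ calls, of which at most $\log_3\ln\rho+O(1)$ are substantial. For deterministic methods on Euclidean balls of large dimension, we show that the leading constant is optimal and that $O(\rho^2)$ calls cannot be achieved with fewer substantial ones, up to an additive constant. In that setting we also determine, up to absolute constants, the optimal number of calls for every budget of at least two substantial calls. This is done for nonsmooth objectives and for objectives that are Hölder smooth on the whole space, with known constants.

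**Keywords:** bundle methods, level methods, on-demand accuracy, oracle complexity.

## 1. Introduction

This work deals with the problem

$$f_*:=\min_{x\in\mathcal X}f(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is nonempty, convex and compact, and $f$ is convex, lower semicontinuous and finite on $\mathcal X$. In Lagrangian relaxation and in stochastic programming, an affine minorant of $f$ is often much easier to produce than a value with a guaranteed error. The oracles with on-demand accuracy of de Oliveira and Sagastizábal [OS14], which extend those in [Fáb00, Kiw09], model this asymmetry. Each call carries a target, and accuracy is required only if the estimate reaches it. Borrowing a term from [WFKS14], we call such a call *substantial*. The other calls are *rough*.

The main complexity result in [OS14], Theorem 3.9, concerns level methods in the style of [LNN95, Kiw95]. For subgradients bounded by $M$ and a set of diameter $D$, it bounds the number of iterations needed to reach a gap $\delta$ by

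$$\Big(\frac{MD}{\delta}\Big)^2\frac{c}{(1-(1-\kappa_l)^2)\lambda^2},\qquad c\in\{1,2\},\quad 0<\lambda\le1-\kappa_l<1 .$$

The second factor is at least 4. The theorem does not distinguish the two kinds of calls, although the oracle was designed to save the substantial ones. With the most selective targets in [OS14], each substantial call removes a fixed fraction of the gap, which gives a logarithmic bound on their number.

Later complexity results mostly require accuracy at every call. This is so for the accelerated level methods [Lan15], which are optimal for all Hölder classes, and for the proximal bundle methods in [DG23, LZ26]. The analysis in [DG23] counts descent and null steps separately, but both use exact evaluations. The inexact accelerated methods in [DGN13, CZ17] bound the error of every answer, and [VDG23, PJ26] attach a price to that bound. To our knowledge, the trade-off between substantial and rough calls has not been determined.

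We determine it here. Let $\nu\in[0,1]$ be the order of smoothness of $f$, $M$ the corresponding constant and $R$ the radius of $\mathcal X$, all defined in Section 2. The setting of [OS14] has $\nu=0$ and $R\le D$. Put

$$\rho=\frac{MR^{1+\nu}}{\delta},\qquad q=\frac2{1+\nu},\qquad \theta=\frac1{1+q},\qquad m_0=\lceil\log_{1/\theta}\ln\rho\rceil,$$

and suppose throughout that $\rho\ge3$. Our results are the following.

- Under the hypotheses of [OS14], and for each fixed $\eta>0$, a level method stops after at most $(1+\eta)\rho^2+O(1)$ calls. At most $\log_3\ln\rho+O(1)$ of them are substantial.
- For each integer $s\ge1$, a second variant makes $O(s+\ln\ln\rho)$ substantial calls and $O(s+(\rho/s^\nu)^q)$ calls in all. Neither variant needs to know $M$, $R$ or $\nu$.
- If $M$, $R$ and $\nu$ are known and $m+1\ge2$ substantial calls are allowed, a constant multiple of

$$\mathcal N(\rho,m):=\frac{\rho^{\,q/(1-\theta^m)}}{\big(1+(m-m_0)_+\big)^{\nu q}}+\rho^{2/(1+3\nu)}\tag{2}$$

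calls suffices. On Euclidean balls of large dimension, every deterministic method with this budget needs a constant multiple of (2).

For nonsmooth problems, (2) is of order $\rho^{2/(1-3^{-m})}$. For Lipschitz gradients and $2m_0\le m\le\sqrt\rho$, it is of order $\rho/m$, so the speed-up over the gradient method is proportional to the number of substantial calls.

Several of our tools come from earlier work. The aggregated level sets are those of [Kiw95, BTN05]. The initialization, and the idea of calling the oracle between the record and the projection, follow [Lan15]. Scanning from one side with doubly exponential step lengths is the device used for posted prices in [KL03]. The lower bound builds on the resisting oracle of [NY83] and on local smoothing in the spirit of [GN15]. The main new ingredients are an inequality that exploits smoothness through cuts of unknown accuracy (Proposition 3.4), and a resisting oracle that changes scale at substantial calls.

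Section 2 describes the oracle and the assumptions. Section 3 presents and analyzes the level method. Section 4 treats arbitrary budgets, Section 5 proves the lower bound, and Section 6 closes with some remarks.

As for notation, $|\cdot|$ is a norm on $\mathbb R^n$, $\|\cdot\|$ is its dual, and $a_+=\max\{a,0\}$. From now on, $C$ and $c$ denote positive absolute constants that may change between occurrences. A $\delta$-solution is a point $x\in\mathcal X$ with $f(x)\le f_*+\delta$.

## 2. Substantial and rough oracle calls

The oracle receives a point $x\in\mathcal X$, a target $\gamma\in\mathbb R\cup\{+\infty\}$ and an error bound $\epsilon\ge0$. It returns $(f_x,g_x)$ such that

$$\left[\begin{array}{l}\ell(\cdot):=f_x+\langle g_x,\cdot-x\rangle\le f(\cdot)\ \text{ on }\mathbb R^n,\\ f(x)\le f_x+\epsilon\ \text{ if } f_x\le\gamma .\end{array}\right.\tag{3}$$

This is a restatement of [OS14, (2)]. We refer to $\ell$ as a *cut*. The call is substantial if $f_x\le\gamma$ and rough otherwise. Answers may depend on earlier calls.

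**Example 2.1** (Minimax problems). Let $f(x)=\max_{w}F(w,x)$ with each $F(w,\cdot)$ convex. To answer a rough call it is enough to find one $w$ with $F(w,x)>\gamma$, possibly by a heuristic. A substantial call requires a guarantee that the maximization has been solved to within $\epsilon$.

**Assumption 2.2.** *For some $M>0$, one of the following holds.*

**(L)** *Every answer satisfies $\|g_x\|\le M$. In this case we set $\nu=0$.*

**(H)** *The function $f$ is finite on $\mathbb R^n$ and, for some $\nu\in[0,1]$,*

$$f(x+u)\le f(x)+\langle g,u\rangle+M|u|^{1+\nu}\quad\text{for all }x\in\mathcal X,\ g\in\partial f(x),\ u\in\mathbb R^n .$$

Condition (L) is the bound [OS14, (3)] used in Theorem 3.9 there. Condition (H) places no restriction on the oracle beyond (3).

We fix a stability function $\varphi$, continuously differentiable on $\mathcal X$, such that

$$V(y,z):=\varphi(y)-\varphi(z)-\langle\nabla\varphi(z),y-z\rangle\ge|y-z|^2\quad\text{for all }y,z\in\mathcal X.\tag{4}$$

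Let $\hat x$ be its minimizer over $\mathcal X$, and define

$$R^2:=\max_{\mathcal X}\varphi-\varphi(\hat x),\qquad W:=MR^{1+\nu}=\rho\delta .$$

Then $|y-\hat x|^2\le V(y,\hat x)\le R^2$ on $\mathcal X$. In the Euclidean case one can take $\varphi=|\cdot-\hat x|^2$ for any starting point $\hat x\in\mathcal X$, so that $R\le D$. Other choices cover the non-Euclidean setting of [OS14, Section 5]. We often use the relations

$$1\le q\le2,\qquad \nu q=2-q\le1,\qquad M^qR^2=W^q .$$

**Lemma 2.3.** *Suppose (H) holds and a cut $\ell$ satisfies $f(x)-\ell(x)\le\epsilon$ at some $x\in\mathcal X$. Then $f(y)-\ell(y)\le2\epsilon+2M|y-x|^{1+\nu}$ for all $y$.*

*Proof.* Let $\psi=f-\ell\ge0$ and $u=y-x$. Adding (H) for $u$ and $-u$ gives $\psi(x+u)+\psi(x-u)\le2\psi(x)+2M|u|^{1+\nu}$. □

## 3. Level bundle method with few substantial calls

The method keeps a record $\bar x\in\mathcal X$ and bounds

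$$f^{low}\le f_*\le f(\bar x)\le f^{up}.$$

The record is a $\delta$-solution as soon as the gap $\Delta:=f^{up}-f^{low}$ is at most $\delta$.

### 3.1. Theoretical development

Past cuts are aggregated through the sets

$$\mathbb H(z):=\{y\in\mathcal X:\langle\nabla\varphi(z),y-z\rangle\ge0\}.$$

Note that $\mathbb H(\hat x)=\mathcal X$. The basic procedure tests one level and updates one of the two bounds.

**Algorithm 3.1.** LEVEL TEST

**Step 0** *(data).* We are given a level $f^{lev}$, a margin $h>0$, a weight $\alpha\in(0,1]$, an error bound $\epsilon$, a cut $\ell_0$, and $z_0\in\mathcal X$ such that $S:=\{y\in\mathcal X:f(y)\le f^{lev}\}\subset\mathbb H(z_0)$. Set $k=0$ and

$$\gamma=(1-\alpha)f^{up}+\alpha(f^{lev}+h).$$

**Step 1** *(level set).* Let $\mathbb X_k=\{z\in\mathbb H(z_0)\cap\mathbb H(z_k):\ell_k(z)\le f^{lev}\}$. If $\mathbb X_k=\emptyset$, set $f^{low}=f^{lev}$ and stop.

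**Step 2** *(projection).* Compute $z_{k+1}=\arg\min_{\mathbb X_k}\varphi$ and $x_{k+1}=(1-\alpha)\bar x+\alpha z_{k+1}$.

**Step 3** *(oracle call).* Send $(x_{k+1},\gamma,\epsilon)$ to the oracle and let $\ell_{k+1}$ be the cut. If the call is substantial, set $\bar x=x_{k+1}$ and $f^{up}=f_{x_{k+1}}+\epsilon$, and stop. Otherwise increase $k$ by one and return to Step 1. □

Each subproblem adds three linear constraints to $\mathcal X$. More cuts may be kept in $\mathbb X_k$ without changing any proof.

A *cycle with goal $d$* repeats the test as long as $\Delta>d$. We write $\bar\Delta$ for the gap on entering the cycle. Table 1 defines three kinds of cycles, in terms of the current bounds.

TABLE 1. Data for the tests in a cycle with goal $d$

| Cycle | $f^{lev}$ | $h$ | $\alpha$ | $\epsilon$ | $z_0$ | $\ell_0$ |
|---|---|---|---|---|---|---|
| Sweep | $f^{low}+d/4$ | $d/4$ | $1-h/\bar\Delta$ | $\alpha h$ | $\hat x$ | $\hat\ell$ |
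| Finish, with $0<\kappa\le1/4$ | $f^{up}-d$ | $(1-2\kappa)d$ | $1$ | $\kappa d$ | warm | $\hat\ell$ |
| Descent, with an integer $p\ge2$ | $f^{low}+d/3$ | $d/6$ | $1/p$ | $\alpha h$ | warm | fresh |

The cut $\hat\ell$ is computed once, at initialization. A *warm* point $z_0$ is $\hat x$ in the first test of the cycle, and afterwards the last projection of the preceding test. A *fresh* cut comes from one extra call, made at $(1-\alpha)\bar x+\alpha z_0$ with target $+\infty$ and error bound $\epsilon$. This call counts as substantial.

**Algorithm 3.2.** LEVEL METHOD WITH FEW SUBSTANTIAL CALLS

Choose one of two variants.

- The *nonsmooth variant* takes $\kappa\in(0,1/4]$, and sets $\vartheta=1/3$ and $\delta'=\delta/\sqrt\kappa$.
- The *universal variant* takes an integer $s\ge1$, and sets $\vartheta=2/3$, $I=\lfloor\log_{4/3}s\rfloor$ and $\delta'=(4/3)^I\delta$.

**Step 0** *(initialization).* Call the oracle with $(\hat x,+\infty,\delta)$ to obtain $\hat\ell$. Let $\hat y$ minimize $\hat\ell$ over $\mathcal X$, and set $f^{low}=\hat\ell(\hat y)$. Call the oracle with $(\hat y,+\infty,\delta)$. Let $\bar x\in\{\hat x,\hat y\}$ have the smaller estimate, and set $f^{up}=f_{\bar x}+\delta$. Denote the gap by $\Delta_0$.

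**Step 1** *(sweeps).* Skip this step if $\Delta_0\le\delta'$. Otherwise let $j\ge1$ be the least integer with $\vartheta^j\ln(\Delta_0/\delta')\le1$, and define

$$A=\frac{\ln(\Delta_0/\delta')}{\vartheta^{-j}-1},\qquad d_i=\delta'\exp\big(A(\vartheta^{-i}-1)+i\big)\quad(0\le i\le j).\tag{5}$$

Run sweeps with the successive goals $d_{j-1},\dots,d_0=\delta'$.

**Step 2** *(closing the gap).* In the nonsmooth variant, run a finishing cycle with goal $\delta$. In the universal variant, for $i=I-1,\dots,0$, run a descent cycle with goal $(4/3)^i\delta$ and parameter $p_i=\lceil s(3/4)^{i/2}\rceil$. Return $\bar x$. □

### 3.2. Complexity analysis

We begin with the usual properties of the projections in one test.

**Lemma 3.3.** *In Algorithm 3.1, $S\subset\mathbb H(z_k)$ for every generated $z_k$, and both updates of the bounds are valid. The numbers $P_k:=\varphi(z_k)-\varphi(z_0)$ are nondecreasing, and*

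$$\sum_{i=0}^{k-1}|z_{i+1}-z_i|^2\le P_k,\qquad |z_k-z_0|^2\le P_k .\tag{6}$$

*Proof.* If $S\subset\mathbb H(z_k)$, then $S\subset\mathbb X_k$ because $\ell_k\le f$. The optimality condition in Step 2 gives $\mathbb X_k\subset\mathbb H(z_{k+1})$, so the inclusion follows by induction. If $\mathbb X_k$ is empty then so is $S$, and $f^{lev}\le f_*$. The new upper bound is valid by (3).

By (4), $\varphi(y)\ge\varphi(z)+|y-z|^2$ whenever $y\in\mathbb H(z)$. Apply this to $z_{i+1}\in\mathbb H(z_i)$ and to $z_k\in\mathbb H(z_0)$. □

The next result is the key estimate. Each rough cut shows that $f$ increases along some direction from the record. The cut $\ell_0$ supplies one more direction, which makes the directions sum to zero. First-order terms then cancel, and the errors of the rough cuts never appear.

**Proposition 3.4.** *Suppose the first $B\ge1$ calls of Algorithm 3.1 are rough, and let $P=P_B$.*

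*(i) Under (L), $B\le1+P(M/h)^2$.*

*(ii) Under (H), if $\alpha<1$, then with $t=\alpha/(1-\alpha)$ and $E=f(x_B)-\ell_0(x_B)$,*

$$B\le5P\Big(\frac{2Mt^\nu}{h}\Big)^q+\frac{2E}{\alpha h}.$$

*Proof.* Put $u_k=z_k-z_{k+1}$ for $1\le k<B$, and $u_B=z_B-z_1$.

(i) Let $1\le k<B$. Since $\ell_k(x_k)>\gamma$ and $\ell_k(\bar x)\le f^{up}$, we have $\ell_k(z_k)>f^{lev}+h$. As $\ell_k(z_{k+1})\le f^{lev}$, it follows that $|u_k|>h/M$. Now use (6).

(ii) For $1\le k<B$ we can write

$$x_k=(1-\alpha)(\bar x+tu_k)+\alpha z_{k+1}.$$

Hence $\gamma<\ell_k(x_k)\le(1-\alpha)f(\bar x+tu_k)+\alpha f^{lev}$, that is,

$$f(\bar x+tu_k)>f^{up}+th.\tag{7}$$

Likewise $x_B=(1-\alpha)(\bar x+tu_B)+\alpha z_1$. We have $\ell_0(z_1)\le f^{lev}$ and $\ell_0(x_B)=f(x_B)-E>\gamma-E$, so

$$f(\bar x+tu_B)>f^{up}+th-\frac{E}{1-\alpha}.\tag{8}$$

Add (7) and (8), and bound the left-hand sides by (H) at $\bar x$ with one fixed subgradient. The linear terms cancel because $\sum_{k=1}^Bu_k=0$. Using $f(\bar x)\le f^{up}$ and dividing by $t$, we obtain

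$$Bh<Mt^\nu\sum_{k=1}^B|u_k|^{1+\nu}+\frac E\alpha .$$

By (6), $|u_B|\le|z_B-z_0|+|z_1-z_0|\le2\sqrt P$, and so $\sum_{k=1}^B|u_k|^2\le5P$. Hölder's inequality gives $\sum_k|u_k|^{1+\nu}\le B^{1-1/q}(5P)^{1/q}$. Therefore either $Bh\le2E/\alpha$, or $B^{1/q}h\le2Mt^\nu(5P)^{1/q}$. □

Next we bound the initial gap. Under (L), $\hat\ell(\hat x)-\hat\ell(\hat y)\le W$. Under (H), Lemma 2.3 gives $f-\hat\ell\le2\delta+2W$ on $\mathcal X$. Since $3\delta\le W$,

$$\Delta_0\le3W\ \text{ in both cases},\qquad f-\hat\ell\le3W\ \text{ on }\mathcal X\text{ under (H)}.\tag{9}$$

**Proposition 3.5.** *Consider a cycle with goal $d<\bar\Delta\le3W$.*

*(i) Under Assumption 2.2, a sweep makes at most one substantial call, and at most $C(\bar\Delta/d)^{1+\nu q}(W/d)^q$ calls in all.*

*(ii) Under (L), a finishing cycle makes at most $\bar\Delta/(\kappa d)$ substantial calls, and at most $2\bar\Delta/(\kappa d)+(1-2\kappa)^{-2}(W/d)^2$ calls in all.*

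*(iii) Under Assumption 2.2, if $\bar\Delta\le4d/3$, a descent cycle makes at most $2p$ substantial calls, and at most $7p+C\big(W/(p^\nu d)\big)^q$ calls in all.*

*Proof.* Every test is finite by Proposition 3.4, because $P$ and $E$ are bounded on $\mathcal X$. Below, $B$ is the number of rough calls in a test and $P=P_B$.

(i) After a substantial call, the gap is at most

$$\gamma+\epsilon-f^{low}=(1-\alpha)\Delta+3\alpha h\le4h=d,$$

so the sweep ends. Every other test raises $f^{low}$ by $h$. Hence there are at most $4\bar\Delta/d$ tests.

In each test, $P\le R^2$, $\alpha\ge3/4$ and $t\le4\bar\Delta/d$. Under (H), also $E\le3W$ by (9). Since $W/d\ge1/3$ and $q\ge1$, Proposition 3.4 gives $B+1\le C(\bar\Delta/d)^{\nu q}(W/d)^q$.

Before proving (ii) and (iii), we make a common observation. In both, an empty level set ends the cycle, and the level does not increase from one test to the next. The warm points therefore meet the requirement in Step 0, by Lemma 3.3. Since $\varphi$ is nondecreasing along the projections of the cycle, the values $P$ of all its tests sum to at most $R^2$.

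(ii) A substantial call lowers $f^{up}$ by at least $\kappa d$, so there are at most $\bar\Delta/(\kappa d)$ tests. Each makes at most $2+P(M/h)^2$ calls. Summing gives the claim.

(iii) A substantial call in Step 3 lowers $f^{up}$ by at least

$$\alpha(f^{up}-f^{lev}-2h)=\alpha(\Delta-2d/3)>\frac d{3p}.$$

Thus there are at most $p$ tests. Each has at most two substantial calls, counting the one for the fresh cut.

The fresh cut is computed at distance $\alpha|z_B-z_0|\le\alpha\sqrt P$ from $x_B$. Under (H), Lemma 2.3 and the inequality $\tau\le1+\tau^q$ for $\tau\ge0$ give

$$\frac{2E}{\alpha h}\le4+\frac{4M\alpha^\nu P^{1/q}}h\le5+P\Big(\frac{4M\alpha^\nu}h\Big)^q .$$

As $t\le2\alpha$, Proposition 3.4(ii) yields $B\le5+6P(4M\alpha^\nu/h)^q$. Under (L), the same bound follows from Proposition 3.4(i). Summing $B+2$ over the tests completes the proof. □

The goals (5) are chosen so that the costs of the sweeps form a geometric series. We state this for arbitrary $j$, as Section 4 will need.

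**Lemma 3.6.** *Let $\vartheta\in[1/3,2/3]$, $j\ge1$ and $a=q\vartheta/(1-\vartheta)$. Suppose each sweep makes at most one substantial call and at most $C(\bar\Delta/d)^a(W/d)^q$ calls. Then the sweeps with goals (5) make at most $j$ substantial calls, and at most $Ce^{qA}(W/\delta')^q$ calls in all.*

*Proof.* Since $d_j\ge\Delta_0$, the sweep with goal $d_i$ starts with a gap of at most $d_{i+1}$. From $a(\vartheta^{-1}-1)=q$ we get

$$a\ln\frac{d_{i+1}}{d_i}-q\ln\frac{d_i}{\delta'}=(qA\vartheta^{-i}+a)-q\big(A(\vartheta^{-i}-1)+i\big)=qA+a-qi .$$

This sweep therefore makes at most $Ce^{qA+a-qi}(W/\delta')^q$ calls. Sum over $i\ge0$, using $a\le4$ and $q\ge1$. □

**Theorem 3.7.** *Consider Algorithm 3.2 with any oracle satisfying (3).*

*(i) Under (L), the nonsmooth variant stops with $\Delta\le\delta$ after at most*

$$(1+C\kappa)\rho^2+C\kappa^{-3/2}$$

*calls. At most $\log_3\ln\rho+\kappa^{-3/2}+5$ of them are substantial.*

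*(ii) Under Assumption 2.2, the universal variant stops with $\Delta\le\delta$ after at most*

$$C\big(s+(\rho/s^{\nu})^{q}\big)$$

*calls. At most $\log_{3/2}\ln\rho+30s+5$ of them are substantial.*

*Proof.* Step 0 makes two calls. By (9), $\ln(\Delta_0/\delta')\le\ln(3\rho)\le2\ln\rho$. The choice of $j$ thus gives $j\le\log_{1/\vartheta}\ln\rho+3$ and $A\le1/(1-\vartheta)\le3$.

The exponent in Lemma 3.6 is $a=1$ in (i) and $a=2q$ in (ii). In both cases $a\ge1+\nu q$. By Proposition 3.5(i) the lemma applies, and Step 1 makes at most $C(W/\delta')^q$ calls.

(i) Step 1 costs at most $C\kappa\rho^2$. In Step 2 we have $\bar\Delta/(\kappa\delta)\le\kappa^{-3/2}$ and $(1-2\kappa)^{-2}\le1+12\kappa$. Proposition 3.5(ii) gives the result.

(ii) Since $\delta'\ge3s\delta/4$, Step 1 costs at most $C(\rho/s)^q\le C(\rho/s^\nu)^q$. For $0\le i<I$ we have $s(3/4)^{i/2}>1$. Hence $2\le p_i\le2s(3/4)^{i/2}$ and $\sum_ip_i\le15s$. By Proposition 3.5(iii), Step 2 makes at most $30s$ substantial calls, and at most

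$$105s+C(\rho/s^\nu)^q\sum_{i\ge0}(3/4)^{iq(1-\nu/2)}\le C\big(s+(\rho/s^\nu)^q\big)$$

calls in all. □

Part (i) needs no hypothesis beyond those of [OS14, Theorem 3.9]. It replaces the diameter by the radius and brings the leading constant arbitrarily close to one.

## 4. Working with an arbitrary budget

We now suppose that $M$, $R$ and $\nu$ are known, as well as which condition in Assumption 2.2 holds. Under (H), this knowledge lets us remove the factor $(\bar\Delta/d)^{\nu q}$ from the cost of a sweep. The tool is a mirror descent estimate that holds for arbitrary cuts.

**Lemma 4.1.** *Suppose (H) holds. Given an integer $B\ge1$, let $r=R/\sqrt B$ and $\mu=Mr^{\nu-1}$. Let $z_0=\hat x$, $\ell_0=\hat\ell$ and*

$$z_{k+1}=\arg\min_{z\in\mathcal X}\{\ell_k(z)+\mu V(z,z_k)\}\qquad(0\le k\le B),$$

*where $\ell_1,\dots,\ell_B$ are any cuts. Then*

$$\frac1B\sum_{k=1}^B\ell_k(z_k)\le f_*+4WB^{-1/q}.$$

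*Proof.* Let $x_*$ solve (1), and choose $g_*\in\partial f(x_*)$ with $\langle g_*,y-x_*\rangle\ge0$ on $\mathcal X$. Put $u_k=z_k-z_{k+1}$. Since $\ell_k$ is affine,

$$\ell_k(z_k)=\ell_k(x_*+u_k)+\big[\ell_k(z_{k+1})-\ell_k(x_*)\big].$$

By (H), the first term is at most $f_*+\langle g_*,u_k\rangle+M|u_k|^{1+\nu}$. By the optimality of $z_{k+1}$ and (4), the bracket is at most $\mu\big[V(x_*,z_k)-V(x_*,z_{k+1})-|u_k|^2\big]$.

We have $M\tau^{1+\nu}-\mu\tau^2\le Mr^{1+\nu}$ for all $\tau\ge0$, because the left side is nonpositive for $\tau\ge r$. Also $\mu V(x_*,\hat x)\le\mu R^2=BMr^{1+\nu}$. Finally,

$$\sum_{k=0}^B\langle g_*,u_k\rangle=\langle g_*,\hat x-z_{B+1}\rangle\le\langle g_*,\hat x-x_*\rangle\le f(\hat x)-f_*\le\ell_0(z_0)-f_*+\delta .$$

Summing over $k=0,\dots,B$ and cancelling $\ell_0(z_0)-f_*$ gives

$$\sum_{k=1}^B(\ell_k(z_k)-f_*)\le\delta+(2B+1)Mr^{1+\nu}.$$

It remains to note that $Mr^{1+\nu}=WB^{-1/q}$ and $\delta\le W\le WB^{1-1/q}$. □

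**Theorem 4.2.** *Suppose Assumption 2.2 holds with known constants. For each integer $m\ge1$, there is a deterministic method that finds a $\delta$-solution with at most $m+1$ substantial calls and at most $C\,\mathcal N(\rho,m)$ calls in all.*

*Proof.* We modify the universal variant in three ways.

First, we omit the call at $\hat y$. Under (L) we take $\bar x=\hat x$ and $f^{up}=f_{\hat x}+\delta$. Under (H) we take $\bar x=\hat y$ and $f^{up}=f^{low}+3W$, which is valid by (9). In both cases $\Delta_0\le3W$.

Second, under (H) we replace each test in a sweep by the iteration of Lemma 4.1, with $B=\lceil(4W/h)^q\rceil$. For $1\le k\le B$, the cut $\ell_k$ comes from the call $(z_k,f^{lev}+h,h)$. At a substantial call we set $\bar x=z_k$ and $f^{up}=f_{z_k}+h\le f^{low}+3h$, which ends the sweep. If all $B$ calls are rough, the lemma gives $f^{lev}<f_*$, and we set $f^{low}=f^{lev}$. Under either condition, a sweep now costs at most $C(\bar\Delta/d)(W/d)^q$.

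Third, with $\bar s=\rho^{2/(1+3\nu)}$, we take

$$\vartheta=\theta,\qquad j=\min\{m,m_0\},\qquad s=\max\Big\{1,\min\big\{\lfloor(m-j)/30\rfloor,\lceil\bar s\rceil\big\}\Big\}.$$

There are no descent cycles when $s=1$, and otherwise $30s\le m-j$. So at most $m+1$ calls are substantial.

Lemma 3.6 applies with $a=1$. Since $q\theta^j/(1-\theta^j)\le1$, we have $e^{qA}\le3\rho^{q\theta^j/(1-\theta^j)}$.

If $m\le m_0$, then $s=1$ and the total is at most $C\rho^{q/(1-\theta^m)}$.

If $m>m_0$, then $\theta^j\ln\rho\le1$, so $e^{qA}\le C$. As in Theorem 3.7(ii), the total is at most $C(s+\rho^qs^{-\nu q})$. This is at most $C\mathcal N(\rho,m)$, because

$$\min\{(1+m-m_0)/60,\ \bar s\}\le s\le2\bar s\qquad\text{and}\qquad\rho^q\bar s^{-\nu q}=\bar s.\qquad\square$$

## 5. Matching lower bounds

In this section the norm is Euclidean, $\mathcal X$ is the ball of radius $R$ about the origin, and $\varphi=|\cdot|^2$.

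### 5.1. A family of objective functions

Let $v_1,v_2,\dots$ be orthonormal. Given offsets $a_i\in\mathbb R$ and heights $h_i>0$, put $\chi_i=h_i^{1/(1+\nu)}$ and define

$$L_i(x)=a_i+\chi_i^\nu\langle v_i,x\rangle,\qquad f_k(x)=\max_{\lambda\in\Sigma_k}\sum_{i=1}^k\Big(\lambda_iL_i(x)-\tfrac12h_i\lambda_i^2\Big),\tag{10}$$

where $\Sigma_k$ is the unit simplex of $\mathbb R^k$. Each piece is smoothed at its own scale.

**Lemma 5.1.** *The convex functions (10) have the following properties.*

*(i) $L_k-h_k/2\le f_k\le\max_{i\le k}L_i$, and $f_k\le f_{k+1}$.*

*(ii) Each $f_k$ is differentiable and satisfies (H) with $M=2$. If $\nu=0$, then $|\nabla f_k|\le1$.*

*(iii) If $L_i(x)\le L_k(x)-h_k$ for all $k<i\le K$, then $f_K(x)=f_k(x)$.*

*Proof.* Item (i) is immediate from (10).

(ii) The maximizer $\lambda$ at $x$ is unique, so $f_k$ is differentiable with $\nabla f_k(x)=\sum_i\lambda_i\chi_i^\nu v_i$. This vector has norm at most one if $\nu=0$.

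Let $u\ne0$, let $\lambda'$ be the maximizer at $x+u$, and put $w=\lambda'-\lambda$ and $u_i=\langle v_i,u\rangle$. By the optimality of $\lambda$, the objective in (10) at $(\lambda',x)$ is at most $f_k(x)-\frac12\sum_ih_iw_i^2$. Hence

$$f_k(x+u)-f_k(x)-\langle\nabla f_k(x),u\rangle\le\sum_i\Big(w_i\chi_i^\nu u_i-\tfrac12\chi_i^{1+\nu}w_i^2\Big).$$

Since $\sum_iw_i^2\le2$, the terms with $\chi_i\le|u|$ sum to at most $\sqrt2|u|^{1+\nu}$. Each other term is at most $\frac12\chi_i^{\nu-1}u_i^2\le\frac12|u|^{\nu-1}u_i^2$. The total is at most $(\sqrt2+\frac12)|u|^{1+\nu}\le2|u|^{1+\nu}$.

(iii) Given $\lambda\in\Sigma_K$, move the mass $\tau=\sum_{i>k}\lambda_i$ to index $k$. The linear part of the objective increases by at least $\tau h_k$. The quadratic penalty increases by at most $\frac12h_k\tau(2\lambda_k+\tau)\le\tau h_k$. So the maximum is attained on $\Sigma_k$. □

### 5.2. The resisting oracle

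While the calls are rough, the oracle below keeps adding slightly higher pieces, which leaves its earlier cuts valid. A substantial call fixes a function value, and all later pieces must then stay lower.

**Theorem 5.2.** *Let $N,m\ge1$ and $n\ge2N+2$. Fix (L) or (H), with its constants. Suppose that a deterministic method returns a $\delta$-solution for every objective and oracle satisfying that condition and (3). Suppose it always makes at most $N$ calls, of which at most $m+1$ are substantial. Then*

$$N\ge c\,\mathcal N(\rho,m).$$

*Under (L), moreover, $N\ge\rho^2-1$.*

*Proof.* By scaling we may take $R=1$ and $M=2$, so that $\delta=2/\rho$. We may also assume that the method stops within $N$ calls, with a point of $\mathcal X$, whatever answers it receives.

*The answers.* A *step* is either a call or the final output, and $x_k$ is the point of step $k$. At step $k$ we choose a unit vector $v_k$ orthogonal to $x_1,\dots,x_k$ and $v_1,\dots,v_{k-1}$. This is possible because $n\ge2N+2$. We choose $a_k$ and $h_k$ as described below, and answer a call with $(f_k(x_k),\nabla f_k(x_k))$. The choices will ensure that

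$$a_i\le a_k-h_k\quad\text{whenever call $k$ is substantial and }i>k.\tag{11}$$

We have $L_i(x_k)=a_i$ for $i\ge k$. By (11) and Lemma 5.1, the answers given up to any step $K$ satisfy (3) for the objective $f_K$, and the substantial ones are exact. Condition (H) holds, and so does (L) when $\nu=0$.

The construction is halted if an $(m+2)$-th substantial call occurs. The answers up to that call would be admissible, so this would contradict the hypothesis. Hence the run reaches its output, at some step $K$, and we take $f=f_K$.

*The scales.* Let $T=8N$, let $j_0\ge0$ be the largest integer with $T^{\theta^{j_0}}\ge8$, and put $j=\min\{m,j_0\}$. Define

$$e_i=\frac{2^{i-j}}{144}\,T^{-(1-\theta^i)/q}\qquad(-1\le i\le j).$$

Since $\theta^{-1}-1=q$, for $0\le i\le j$ we have

$$\frac{e_{i-1}}{e_i}=\frac{T^{\theta^i}}2\ge4,\qquad e_i^q\le\frac{2^{i-j}}{144}\,T^{\theta^i-1}.\tag{12}$$

Set $\sigma=1+\min\{m-j,N\}$ and

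$$G=\frac{e_j}2\quad\text{if }j=m,\qquad G=\frac{T^{-1/q}\sigma^{-\nu}}{288}\quad\text{if }j<m.$$

In both cases $2G\le e_j$.

*The offsets and heights.* For $0\le i\le j$, stage $i$ consists of the steps preceded by exactly $i$ substantial calls. All later steps form the final stage. Start with $b_0=0$.

- The $r$-th step of stage $i$ receives $h_k=e_i$ and $a_k=b_i+2e_i+re_{i-1}/(2T)$. If step $k$ is the last of the stage, we set $b_{i+1}=a_k-2e_i$.
- A step of the final stage receives $h_k=G/\sigma$ and $a_k=b_{j+1}+2G-rG/\sigma$. Here $r\le\sigma-1$ counts the earlier substantial calls of that stage.
- There is one exception. If $j=m$, the calls of the final stage receive $a_k=b_{j+1}$, and only the output follows the preceding rule.

We check (11). By (12) and $r\le T$, the offsets of stage $i$ lie in $J_i=[b_i,b_i+e_{i-1}]$. If step $k$ ends that stage, then

$$J_{i+1}=[a_k-2e_i,\ a_k-e_i]\subset J_i .$$

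The offsets of the final stage lie in $J_{j+1}$. This proves (11) for the substantial calls of stages $0,\dots,j$. In the final stage with $j<m$, each substantial call lowers all later offsets by $h_k$. With $j=m$, a substantial call in the final stage would halt the construction. So (11) holds.

*The error of the output.* Let $b$ be the last of the numbers $b_0\le b_1\le\cdots$ defined in the run, and put

$$y=-\sum_{k=1}^K\frac{(a_k-b)_+}{\chi_k^\nu}\,v_k,\qquad\text{so that}\qquad|y|^2=\sum_{k=1}^K\frac{(a_k-b)_+^2}{h_k^{\nu q}}.$$

Then $L_k(y)\le b$ for every $k$, and so $f(y)\le b$. We claim that $|y|\le1$.

The offsets of stage $i$ are at most $b_{i+1}+2e_i\le b+2e_i$, and they are spaced by $e_{i-1}/(2T)$. The number that exceed $b$ is therefore at most

$$1+\frac{4Te_i}{e_{i-1}}\le9T^{1-\theta^i}.$$

Each contributes at most $4e_i^{2-\nu q}=4e_i^q$ to $|y|^2$. By (12), stage $i$ contributes at most $2^{i-j}/4$, and these contributions sum to at most $1/2$.

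A step of the final stage contributes at most $4G^q\sigma^{\nu q}$. If $j=m$, only the output contributes and $\sigma=1$. If $j<m$, at most $T$ steps contribute. In both cases the final stage adds at most $4/288$. This proves the claim, and hence $f_*\le b$.

On the other hand, $f(x_K)\ge a_K-h_K/2$ by Lemma 5.1(i). If the output belongs to stage $i\le j$, this equals $b+\frac32e_i\ge b+G$. If it belongs to the final stage, this is at least $b+G$ because $r\le\sigma-1$. The output is a $\delta$-solution, so

$$G\le2/\rho.\tag{13}$$

*The case $j=m$.* By (13), $T\ge(\rho/576)^{q/(1-\theta^m)}$. The exponent is at most $1+q\le3$, and $\mathcal N(\rho,m)\le2\rho^{q/(1-\theta^m)}$. The bound follows.

*The case $j<m$.* Now $j=j_0$, and (13) reads

$$T\sigma^{\nu q}\ge(\rho/576)^q.\tag{14}$$

Since $\sigma\le T$, we get $\rho\le576\,T^{(1+3\nu)/2}$. Hence $T\ge c\rho^{2/(1+3\nu)}$, which accounts for the second term of (2).

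As $T\ge8$, we also get $\rho\le T^6$. The maximality of $j_0$ then gives $\theta^{j+1}\ln\rho<6\ln8<16$. Because $\theta\le1/2$, this implies $m_0\le j+5$. Together with $m\ge j+1$, we obtain

$$\sigma\le6\big(1+(m-m_0)_+\big),\qquad\rho^{q/(1-\theta^m)}=\rho^q\exp\Big(\frac{q\,\theta^m\ln\rho}{1-\theta^m}\Big)\le C\rho^q .$$

Inserting these in (14) accounts for the first term of (2).

*The last assertion.* This is the classical argument [NY83, DT16]. Choose $v_k$ as before, and answer call $k$ with the value and a subgradient of $M\max_{i\le k}\langle v_i,\cdot\rangle$. All answers are exact for $f=M\max_{i\le K}\langle v_i,\cdot\rangle$. We have $f(x_K)\ge0$ and $f_*\le-MR/\sqrt{N+1}$, so $N+1\ge\rho^2$. □

Theorems 4.2 and 5.2 show that (2) is the optimal order for every budget $m\ge1$. They also settle the optimality of the two variants in Section 3.

**Corollary 5.3.** *Consider deterministic methods in the setting of Theorem 5.2.*

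*(i) Under (L), fix $K\ge1$. A method that makes at most $K\rho^2$ calls needs, in the worst case, at least $\log_3\ln\rho-C_K$ substantial ones, where $C_K$ depends only on $K$.*

*(ii) If $2\log_{3/2}\ln\rho+60\le m\le\rho^{2/(1+3\nu)}$, the universal variant with $s=\lfloor m/60\rfloor$ makes at most $m$ substantial calls. Its worst-case total is optimal for this budget up to an absolute factor.*

*Proof.* For (i), Theorem 5.2 gives

$$K\rho^2\ge c\rho^{2/(1-3^{-m})}\ge c\rho^2\exp(2\cdot3^{-m}\ln\rho),$$

so $3^{-m}\ln\rho$ is bounded in terms of $K$. For (ii), Theorem 3.7(ii) gives at most $m$ substantial calls and at most $C(m+\rho^qm^{-\nu q})\le C\mathcal N(\rho,m)$ calls in all. □

## 6. Concluding remarks

The value of accurate evaluations depends strongly on smoothness. For nonsmooth problems, allowing one, two or three substantial calls after the first gives the optimal exponents $3$, $9/4$ and $27/13$. Beyond about $\log_3\ln\rho$ such calls, only a constant factor remains to be gained. For Lipschitz gradients the first exponents are $2$, $4/3$ and $8/7$, and further substantial calls keep helping until their number reaches order $\sqrt\rho$. In particular, the fully accelerated rate requires a fixed fraction of the calls to be substantial in the worst case.

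The results have some limits. The lower bounds concern deterministic methods on Euclidean balls of large dimension, and say nothing about randomized methods or small dimension. Condition (H) requires smoothness in all directions, including those that leave $\mathcal X$. Finally, we count calls and not running time. A rough call can be expensive when $f(x)$ barely exceeds the target, and we have not assessed the methods numerically.

## References

[BTN05] A. Ben-Tal and A. Nemirovski, *Non-Euclidean restricted memory level method for large-scale convex optimization*, Math. Program. **102** (2005), 407–456.

[CZ17] Y. Chen and W. Zhang, *Accelerated bundle level methods with inexact oracle*, Sci. Sin. Math. **47** (2017).

[DG23] M. Díaz and B. Grimmer, *Optimal convergence rates for the proximal bundle method*, SIAM J. Optim. **33** (2023), 424–454.

[DGN13] O. Devolder, F. Glineur, and Yu. Nesterov, *Intermediate gradient methods for smooth convex problems with inexact oracle*, CORE Discussion Paper 2013/17.

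[DT16] Y. Drori and M. Teboulle, *An optimal variant of Kelley's cutting-plane method*, Math. Program. **160** (2016), 321–351.

[Fáb00] C. I. Fábián, *Bundle-type methods for inexact data*, Cent. Eur. J. Oper. Res. **8** (2000), 35–55.

[GN15] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity **31** (2015), 1–14.

[Kiw95] K. C. Kiwiel, *Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities*, Math. Program. **69** (1995), 89–109.

[Kiw09] K. C. Kiwiel, *Bundle methods for convex minimization with partially inexact oracles*, Optimization Online, 2009.

[KL03] R. Kleinberg and T. Leighton, *The value of knowing a demand curve: bounds on regret for online posted-price auctions*, Proc. FOCS 2003, 594–605.

[Lan15] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program. **149** (2015), 1–45.

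[LNN95] C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, *New variants of bundle methods*, Math. Program. **69** (1995), 111–147.

[LZ26] Z. Lin and Z. Zhang, *Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration*, arXiv:2609.11480, 2026.

[NY83] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[OS14] W. de Oliveira and C. Sagastizábal, *Level bundle methods for oracles with on-demand accuracy*, Optim. Methods Softw. **29** (2014), 1180–1209. Numbering refers to the version of November 25, 2012.

[PJ26] A. Paing and A. Jacot, *Convex optimization is free when accuracy is expensive*, arXiv:2609.35418, 2026.

[VDG23] G. Van Dessel and F. Glineur, *Optimal inexactness schedules for tunable oracle based methods*, arXiv:2309.07787, 2023.

[WFKS14] C. Wolf, C. I. Fábián, A. Koberstein, and L. Suhl, *Applying oracles of on-demand accuracy in two-stage stochastic programming – a computational study*, European J. Oper. Res. **239** (2014), 437–448.
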